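# Optimal Fairness of Differentially Private Disclosure Avoidance Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A disclosure avoidance system is $\alpha$-fair if the biases of its released counts differ by at most $\alpha$. Zhu et al. (2023) showed that their upper bound on $\alpha$ for the Laplace mechanism does not exceed their upper bounds for private cell suppression and swapping. This paper determines the best worst-case value of $\alpha$ over *all* nonnegative $(\epsilon,\delta)$-private mechanisms. The value has a closed form in terms of the permitted overcount of the total. A new suppression rule comes arbitrarily close to the optimum for $\delta=0$, with variance independent of the population size, and can be made perfectly fair on every dataset. For $\epsilon$-private microdata with $n$ cells and the correct total, the optimum is $(\ln n-\ln\ln n)/\epsilon+O(1)$ for fixed $\epsilon$ and large populations. An accurate linear-time mechanism attains this rate, whereas the projected Laplace mechanism is asymptotically at least twice as unfair.

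## 1 Introduction

Statistical agencies use disclosure avoidance (DA) systems to publish tables without exposing respondents. Published counts must usually be nonnegative. Under differential privacy (DP) [Dwork et al., 2006], this requirement creates bias, and the bias usually differs between small and large groups. The difference matters when the counts determine funding or representation.

Zhu et al. [2022] measured the disparity by the largest difference $\alpha$ between two biases, and bounded it for projections of noisy counts. Zhu et al. [2023] derived upper bounds $\alpha_{\rm Lap}$, $\alpha_{\rm CS}$ and $\alpha_{\rm SW}$ for the Laplace mechanism, private cell suppression and private swapping. Their Theorem 10 states that $\alpha_{\rm Lap}\le\min\{\alpha_{\rm CS},\alpha_{\rm SW}\}$ when the smallest count lies between 2 and the suppression threshold. Das et al. [2024] continued the comparison of these systems.

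That theorem orders three upper bounds. It does not order the actual disparities, and it leaves open how fair a private mechanism can be.

**Contributions.** This paper answers that question for histograms with $n$ cells and $m$ records.

1. Among nonnegative $\epsilon$-DP mechanisms whose expected total never exceeds $m+\tau$, the least worst-case disparity is exactly
$$
A(\epsilon,\tau)=\max_{t\in\{0,\dots,m\}}\frac{nt-\tau(e^{\epsilon t}-1)}{e^{\epsilon t}+n-1}.\tag{1}
$$
For bounded outputs, $\delta>0$ has the same effect as an explicit increase of $\tau$.
2. Under mild conditions, fixing the released total exactly costs at most a factor $n/(n-1)$.
3. Accurate linear-time mechanisms approach the optimum. One of them releases integer microdata with a fixed total.
4. These mechanisms improve on the Laplace mechanism, its projection, cell suppression and swapping in *actual* disparity.

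*Thus the Laplace mechanism is not the fairest choice, and formula (1) gives a benchmark against which any private DA system can be measured.*

## 2 Problem Setting

Fix $n\ge3$, $m\ge1$ and $\epsilon>0$. A dataset is represented by its histogram $x\in\mathbb Z_{\ge0}^n$, with $\sum_i x_i=m$. Let $e_i$ denote the $i$th unit vector and let $z_+=\max\{z,0\}$. All mechanisms have outputs in $\mathbb R_{\ge0}^n$ and finite means. The bias of a mechanism $\mathcal M$ in cell $i$ is
$$\mathcal B_i(x)=\mathbb E[\mathcal M(x)_i]-x_i .$$

**Definition 1.** The *disparity* of $\mathcal M$ on $x$ is $\alpha(\mathcal M,x)=\max_i\mathcal B_i(x)-\min_i\mathcal B_i(x)$. Its *worst-case disparity* is $\alpha(\mathcal M)=\max_x\alpha(\mathcal M,x)$. Its *overcount* is $\max_x\sum_i\mathcal B_i(x)$.

The disparity is the least $\alpha$ for which $\mathcal M$ is $\alpha$-fair in the sense of Zhu et al. [2022]. It ignores a bias shared by all cells, so the paper also limits the overcount to a budget $\tau\ge0$.

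A mechanism is *$B$-bounded* if its outputs lie in $[0,B]^n$. When $\delta=0$, the value $B=\infty$ is allowed and $\delta B$ is read as 0. A mechanism has *total $N$* if every output sums to $N$.

## 3 DA for Private Data Release

**Differential privacy.** Two histograms are adjacent if $x'=x+e_i-e_j$ for some $i\neq j$. A mechanism is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(x')\in R]\le e^\epsilon\Pr[\mathcal M(x)\in R]+\delta$$
for all adjacent $x,x'$ and all events $R$. The case $\delta=0$ is called $\epsilon$-DP.

**Laplace mechanisms.** Let $\zeta$ have independent Laplace coordinates of scale $2/\epsilon$. The mechanism $\mathcal M_{\rm Lap}$ releases $(x_i+\zeta_i)_+$. Its bias is $e^{-\epsilon x_i/2}/\epsilon$, and it is the version to which $\alpha_{\rm Lap}$ refers. McGlinchey and Mason [2021] proved that every nonnegative post-processing of Laplace noise is biased, and asked for the one with the least worst-case bias.

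The mechanism $\mathcal M_{\rm Proj}$ releases the Euclidean projection of $x+\zeta$ onto the nonnegative vectors with sum $m$. Zhu et al. [2022] bounded its disparity. Balcer and Vadhan [2018] and Abowd et al. [2021] showed that sparse outputs, and nonnegative outputs with an accurate total, force a per-cell *error* of order $\log n/\epsilon$. Error lower bounds do not by themselves constrain the bias.

**Cell suppression.** The mechanism $\mathcal M_{\rm CS}$ of Zhu et al. [2023] releases $x_i$ if $x_i+\zeta_i\ge K$, and $K/2$ otherwise. It can be fairer than $\mathcal M_{\rm Lap}$ even under the hypothesis of their Theorem 10. Indeed, take $x_1=K/2\ge2$ and let the other counts grow. Then $\alpha(\mathcal M_{\rm CS},x)\to0$, while $\alpha(\mathcal M_{\rm Lap},x)\to e^{-\epsilon K/4}/\epsilon$.

**Swapping.** In their mechanism $\mathcal M_{\rm SW}$, the cells form classes of size $n_Q\ge2$. The content of a cell stays in place with probability $e^\epsilon/(e^\epsilon+n_Q-1)$. Otherwise it moves to a uniformly chosen other cell of its class.

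## 4 Analysis Roadmap

Section 5 constructs the mechanisms and analyzes their privacy and errors. Section 6 proves the lower bound, shows how closely each mechanism meets it, and compares them with the earlier systems. All proofs are in the appendix.

The size of (1) is governed by the least $\omega\ge0$ such that
$$(\omega+\epsilon\tau)e^{\omega}\ge n.$$
For $\tau=0$, this number is $\omega=\ln n-\ln\ln n+o(1)$.

**Lemma 1.** $\ \min\{m,\omega/\epsilon\}-1-1/\epsilon\le A(\epsilon,\tau)\le\min\{m,\omega/\epsilon\}$.

## 5 Privacy and Errors Analysis

The constructions start from a target for the expected released count. Put
$$
q=e^\epsilon,\qquad \tau_\delta=\tau+\frac{n\delta B}{q-1},\qquad A=A(\epsilon,\tau_\delta),\qquad a=\frac{\tau+A}{n},\qquad p=(q-1)a+\delta B .
$$
For integers $t\ge0$, define
$$
\psi(t)=\sum_{s=0}^{t-1}(1-pq^s)_+,\qquad \varphi(t)=t+a-\psi(t)=a+\sum_{s=0}^{t-1}\min\{1,pq^s\}.
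$$

The function $\varphi$ grows exponentially and then linearly. Bi et al. [2026] use weights of this shape, with $\delta=0$, to find the asymptotically least total variation bias in privately sampling one record. Here the objective is the disparity, and the parameters are chosen to be exactly optimal at every $n$, $m$, $\epsilon$ and $\delta$.

**Lemma 2.** One has $p>0$. Let $t^*$ be the least integer $t\ge0$ with $pq^t\ge1$.

1. The function $\psi$ is nondecreasing and subadditive, and $\psi(m)=A$.
2. For every $t$, $\ \varphi(t+1)-\varphi(t)\le(q-1)\varphi(\min\{t,t^*\})+\delta B$.
3. A mechanism with means $\varphi(x_i)$ has worst-case disparity $A$ and overcount at most $\tau$.

### 5.1 Single-Draw Mechanisms

The first two mechanisms serve to identify the optimal value. Each releases $Be_i$ with probability $f_i(x)/B$, for a finite $B$, and releases the zero vector with any remaining probability.

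- The mechanism $\mathcal M_{\rm Opt}$ uses $f_i(x)=\varphi(x_i)$.
- The mechanism $\mathcal M_{\rm Fix}$ uses $B=m+\tau$ and
$$
f_i(x)=\varphi(x_i)-\frac An+\frac1{n-1}\sum_{l\ne i}\psi(x_l).\tag{2}
$$

**Privacy analysis.**

**Theorem 1.** If $B\ge m+\tau+1/(e^\epsilon-1)$, then $\mathcal M_{\rm Opt}$ is well defined and $(\epsilon,\delta)$-DP. If
$$
\frac1n+\delta(m+\tau)\le\frac17\qquad\text{and}\qquad m\ge3\Big\lceil\frac{\ln n}{\epsilon}\Big\rceil,\tag{3}
$$
then $\mathcal M_{\rm Fix}$ is well defined, is $(\epsilon,\delta)$-DP, and has total $m+\tau$.

**Error analysis.** The means are $f_i(x)$ by construction. The variances grow with $m$, which makes these two mechanisms unsuitable for publication. The next two do not have this defect.

### 5.2 Compensated Suppression

Choose $\lambda,\mu>0$ with $\lambda+\mu=\epsilon$, and a threshold $k\ge0$. In the *continuous* version, $U_i$ and $V_i$ are independent exponential variables with rates $\lambda$ and $\mu$. In the *discrete* version, they are the integer parts of such variables and $k$ is an integer. Write $b=\mathbb EU_i$ and $L=\mathbb EV_i$. The mechanism computes $Z_i=x_i+U_i-V_i$ and releases
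$$
Y_i=\begin{cases}Z_i-k+L&\text{if }Z_i>k,\\ 0&\text{otherwise.}\end{cases}
$$

Noisy thresholds are standard [Korolova et al., 2009], and skewed noise appears in Fan et al. [2020]. The term $L$ is what controls the bias. For continuous noise with $\lambda=\mu$, the rule coincides with the Laplace debiasing formula $g-b^2g''$ [Hillebrand et al., 2023; Calmon et al., 2025] applied to the function $g=\varphi_k$ below. For this function the resulting estimator is nonnegative.

**Privacy and error analysis.**

**Theorem 2.** Both versions are $\epsilon$-DP. They satisfy $\operatorname{Var}Y_i\le\lambda^{-2}+\mu^{-2}$ and $\mathbb EY_i=\varphi_k(x_i)$, where
$$
\varphi_k(t)=\begin{cases}b\,e^{-\lambda(k-t)}&t\le k,\\ t-k+b&t\ge k.\end{cases}
$$
In the continuous version, the moment statements hold for all real $x_i\ge0$.

This also answers the post-processing question of McGlinchey and Mason [2021], whose best translated ramp has worst-case bias about $0.352\,b$. The constant $w$ below also occurs for the sampling weights of Bi et al. [2026].

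**Corollary 1.** Let $\zeta$ be a Laplace variable of scale $b$, and let $w\approx0.278$ solve $we^{w}=1/e$. Over measurable $g\ge0$, the minimum of $\sup_{t\ge0}|\mathbb Eg(t+\zeta)-t|$ is $bw$. It is attained by $g(z)=(z-bw)\mathbf 1\{z>b(1+w)\}$.

### 5.3 Balanced Suppression

The mechanism $\mathcal M_{\rm Bal}$ releases microdata with exactly $N=m+\tau$ records, where $\tau$ is an integer. Given $\eta\in(0,1/2]$, set
$$
\lambda=(1-\eta)\epsilon,\quad \mu=\eta\epsilon,\quad b=\frac1\lambda,\quad L=\frac1\mu,\quad T=2(b+L)=\frac{2b}\eta,\quad k=\max\{4T,\ b(\omega+3)\}.
$$
If $m<k$, set $y_i=N/n$ and go to step 3. Otherwise perform all three steps.

1. Compute $Y$ by continuous compensated suppression, and let $S=\sum_iY_i$.
2. Put $\kappa=\min\{1+T/N,\ N/S\}$, with $N/0=\infty$, and set $y_i=\kappa Y_i+(N-\kappa S)/n$.
3. Draw $\xi$ uniformly from $[0,1)$ and release $\lfloor\xi+\sum_{l\le i}y_l\rfloor-\lfloor\xi+\sum_{l<i}y_l\rfloor$ in cell $i$.

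Step 3 is systematic rounding [Madow, 1949]. In step 2, the small permitted increase offsets, in expectation, the reductions needed when $S>N$. The remainder is shared equally and so does not affect the disparity.

**Privacy and error analysis.**

**Theorem 3.** The mechanism $\mathcal M_{\rm Bal}$ is $\epsilon$-DP and releases nonnegative integers with sum $N$. Each count has standard deviation at most $1+10/(\eta\epsilon)$.

## 6 Fairness Analysis

The following theorem is the main result.

**Theorem 4 (optimal fairness).** Let $n\ge3$, $m\ge1$, $\epsilon>0$, $\delta\in[0,1)$ and $\tau\ge0$, and put
$$A=A\Big(\epsilon,\ \tau+\frac{n\delta B}{e^\epsilon-1}\Big).$$

1. Every $B$-bounded $(\epsilon,\delta)$-DP mechanism with overcount at most $\tau$ has $\alpha(\mathcal M)\ge A$.
2. If $B\ge m+\tau+1/(e^\epsilon-1)$, some such mechanism has $\alpha(\mathcal M)=A$.
3. If $B=m+\tau$ and (3) holds, the optimal worst-case disparity among $(\epsilon,\delta)$-DP mechanisms with total $m+\tau$ lies between $A$ and $\frac n{n-1}A$.

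Like the error bounds cited in Section 3, part 1 uses group privacy. The additional step shows that fairness alone forces a minimum expected count in empty cells.

Since $e^{\epsilon t}-1\ge t(e^\epsilon-1)$ for integers $t\ge0$, with equality at $t=1$, *perfect fairness under $\epsilon$-DP is possible exactly when $\tau\ge n/(e^\epsilon-1)$*. If all counts are known to be at least an integer $s<m/n$, subtracting $s$ from the inputs shows that parts 1 and 2 hold with $m-ns$ and $\tau+ns$ in place of $m$ and $\tau$.

The next theorem approaches the optimum with variances that do not grow with $m$.

**Theorem 5 (fairness with accuracy).**

1. Let $0<\lambda<\epsilon$ and $\tau\ge0$. Discrete compensated suppression, with its threshold randomized between two consecutive integers, can be tuned to have overcount at most $\tau$ and worst-case disparity $A(\lambda,\tau)$. Its variances are at most $\lambda^{-2}+(\epsilon-\lambda)^{-2}+1/4$.
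2. One has $\alpha(\mathcal M_{\rm Bal})\le\min\{m,k\}$. For $\eta=\min\{1/2,\,8/(\omega+3)\}$, this gives
$$\alpha(\mathcal M_{\rm Bal})\le A(\epsilon,\tau)+1+33/\epsilon,$$
with standard deviations at most $1+O((1+\omega)/\epsilon)$.

For $\tau=0$, fixed $\epsilon$ and $m\ge(\ln n)/\epsilon$, part 2 gives a per-cell root mean squared error of $O(\ln n)$. This order is optimal, because every competitor has some bias of absolute value at least $A/2$.

The strict inequality $\lambda<\epsilon$ in part 1 reflects a real obstruction: exact optimality can force an error that grows with $m$.

**Proposition 1.** Let $n\ge4$ and $\tau=n/(e^\epsilon-1)$. Every $\epsilon$-DP mechanism with overcount at most $\tau$ and $\alpha(\mathcal M)=0$ has mean squared error at least $m/(2(e^\epsilon-1))$ in some cell of some histogram.

The last theorem replaces the comparison of upper bounds in Zhu et al. [2023] by a comparison of actual disparities.

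**Theorem 6 (comparison).**

1. Compensated suppression with $k=0$ has disparity 0 on every histogram. If $n>(e^\epsilon-1)/(e^\epsilon-1-\epsilon)$, it can achieve this with overcount no larger than that of $\mathcal M_{\rm Lap}$. In contrast, for integer $1\le K\le m$,
$$
\alpha(\mathcal M_{\rm Lap})=\frac{1-e^{-\epsilon m/2}}\epsilon,\qquad \alpha(\mathcal M_{\rm CS})\ge\frac K2,\qquad \alpha(\mathcal M_{\rm SW})\ge\frac{m\,n_Q}{e^\epsilon+n_Q-1}.
$$
2. Fix $\epsilon$ and let $n\to\infty$ with $m\ge2(\ln n)/\epsilon$. For $\tau=0$ and $\eta$ as in Theorem 5,
$$
\alpha(\mathcal M_{\rm Bal})=\frac{\ln n-\ln\ln n}{\epsilon}+O(1),\qquad \alpha(\mathcal M_{\rm Proj})\ge(2-o(1))\frac{\ln n}{\epsilon}.
$$
No $\epsilon$-DP mechanism with total $m$ improves on $\mathcal M_{\rm Bal}$ by more than $O(1)$.

## 7 Numerical Evaluation

The table evaluates the formulas above for $\delta=0$ and large $m$. No simulation is involved.

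| $\epsilon$ | $A(\epsilon,0)$, $n=10^3$ | $A(\epsilon,0)$, $n=10^6$ | Least overcount per cell for disparity 0 | $\mathcal M_{\rm Lap}$: disparity, and overcount per cell for large $n$ |
|---|---|---|---|---|
| 0.5 | 8.84 | 20.93 | 1.541 | 2 |
| 1 | 4.36 | 10.38 | 0.582 | 1 |
| 2 | 2.14 | 5.16 | 0.157 | 0.5 |
| 4 | 0.95 | 2.58 | 0.019 | 0.25 |

The small disparity of $\mathcal M_{\rm Lap}$ is possible only because that mechanism inflates the total. A smaller inflation already permits disparity zero.

## 8 Conclusion

This paper determined the exact trade-off between disparity and overcount for nonnegative private histograms, and gave accurate mechanisms that approach it. Two gaps remain for a fixed total. First, the optimum is determined only up to the factor $n/(n-1)$, and only under condition (3). Second, the constant 33 in Theorem 5 is not optimized, so the proved advantage of $\mathcal M_{\rm Bal}$ over projection is asymptotic.

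## Ethical Statement

Equal additive biases do not imply equal relative errors or equal downstream effects. The guarantees here concern only the criterion of Definition 1.

## A Missing Proofs

**Proof of Lemma 1.** Rearranging (1) shows that $A(\epsilon,\tau)\le\alpha$ if and only if
$$
t-\frac{\tau+\alpha}{n}(e^{\epsilon t}-1)\le\alpha\qquad\text{for all }t\in\{0,\dots,m\}.\tag{4}
$$
When $\alpha=A(\epsilon,\tau)$, equality holds for some $t$.

Condition (4) clearly holds for $\alpha=m$. For $\alpha=\omega/\epsilon$, we have $(\tau+\alpha)/n\ge e^{-\omega}/\epsilon$. The left side of (4) is then at most $t-(e^{\epsilon t-\omega}-1)/\epsilon\le\omega/\epsilon$. This proves the upper bound.

The lower bound is trivial if $\omega=0$. Otherwise $(\omega+\epsilon\tau)e^\omega=n$. Apply (4) with $\alpha=A(\epsilon,\tau)\le\omega/\epsilon$ and $t=\min\{m,\lfloor\omega/\epsilon\rfloor\}$. This gives $\alpha\ge t-(\tau+\omega/\epsilon)e^\omega/n=t-1/\epsilon$. ∎

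**Proof of Lemma 2.** We have $p=(q-1)(\tau_\delta+A)/n$. This is positive, because $A\ge0$ always and $A>0$ when $\tau_\delta=0$.

*Part 1.* The increments of $\psi$ are nonnegative and nonincreasing, and $\psi(0)=0$. Hence $\psi$ is nondecreasing and subadditive. Applying (4) and its equality case to $\tau_\delta$ gives
$$A=\max_{0\le t\le m}\sum_{s<t}(1-pq^s).$$
The summands decrease in $s$, so this maximum is $\psi(m)$.

*Part 2.* For $t\le t^*$, summing the geometric series gives $(q-1)\varphi(t)+\delta B=pq^t$. The right side of the claim is therefore $pq^{\min\{t,t^*\}}$. This is at least $\min\{1,pq^t\}$, which is the left side.

*Part 3.* The biases $a-\psi(x_i)$ lie in $[a-A,a]$, and both endpoints occur at $x=me_1$. By subadditivity, their sum is at most $na-\psi(m)=\tau$. ∎

**Proof of Theorem 1.** Let $x'=x+e_i-e_j$, and let $f_0=B-\sum_{l\ge1}f_l$ be the weight of the zero vector. It suffices to show that all weights are nonnegative and that
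$$
f_i(x')\le qf_i(x)+\delta B,\qquad f_l(x')\le qf_l(x)\quad(0\le l\le n,\ l\ne i).\tag{5}
$$
Summing (5) over an event and dividing by $B$ then gives privacy.

*The mechanism $\mathcal M_{\rm Opt}$.* The function $\varphi$ is nonnegative and nondecreasing. Lemma 2(2) gives the inequality for $i$, and the weights of the other cells do not increase. The computation in Lemma 2(3) gives $\sum_l\varphi(x_l)\le m+\tau$, so $f_0\ge1/(q-1)$. The increments of $\varphi$ lie in $[0,1]$. Hence $f_0(x')\le f_0(x)+1\le qf_0(x)$.

*The mechanism $\mathcal M_{\rm Fix}$.* Summing (2) gives $m+na-A=m+\tau$, so $f_0=0$.

First we show that $(q-1)a\ge1/n$. Otherwise (3) gives $p<1/7$. It also gives $n\ge7$ and thus $m\ge(\ln7)/\epsilon$. Therefore
$$
A=\psi(m)\ge\int_0^{(\ln7)/\epsilon}\Big(1-\frac{e^{\epsilon s}}7\Big)ds=\frac{\ln7-6/7}{\epsilon}>\frac1\epsilon .
$$
Then $(q-1)a\ge\epsilon A/n>1/n$, a contradiction. It follows that $p\ge1/n$, that $t^*\le\lceil(\ln n)/\epsilon\rceil\le m/3$, and that $A=\psi(t^*)\le t^*$.

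Next we show that, for every cell $l$,
$$
f_l(x)\ge\varphi(\min\{x_l,t^*\})\ge a.\tag{6}
$$
If $m-x_l\ge t^*$, the sum in (2) is at least $\psi(m-x_l)=A$, so $f_l(x)\ge\varphi(x_l)$. Otherwise $x_l\ge2t^*$, so $\varphi(x_l)\ge\varphi(t^*)+t^*\ge\varphi(t^*)+A/n$. Both cases give (6).

On passing to $x'$, the weight $f_i$ increases by at most $\varphi(x_i+1)-\varphi(x_i)$. Lemma 2(2) and (6) give the first inequality of (5). The weight of any other cell $l$ increases by at most
$$
\frac{\psi(x_i+1)-\psi(x_i)}{n-1}\le\frac{1-1/n}{n-1}=\frac1n\le(q-1)a\le(q-1)f_l(x).\qquad∎
$$

**Proof of Theorem 2.** The density or mass function $h$ of $U_i-V_i$ equals $Ce^{-\lambda z}$ for $z\ge0$ and $Ce^{\mu z}$ for $z\le0$, for one constant $C$. Hence $h(z-1)\le e^\lambda h(z)$ and $h(z+1)\le e^\mu h(z)$. A move raises one count and lowers another, so the likelihood ratio of $Z$ is at most $e^{\lambda+\mu}=e^\epsilon$. The output is a function of $Z$, which proves privacy.

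Now fix a cell with count $t$ and drop its index. In both versions,
$$\operatorname{Var}U+\operatorname{Var}V\le\sigma^2:=\lambda^{-2}+\mu^{-2},\qquad b\le1/\lambda .$$
In the discrete version this follows from $b=1/(e^\lambda-1)$ and $\operatorname{Var}U=(2\sinh(\lambda/2))^{-2}$, and likewise for $V$.

Suppose $t\ge k$. Put $v=t-k+U\ge0$ and $W=v-V+L$, so that $Y=W\mathbf 1\{V<v\}$. Given $U$ and the event $V\ge v$, the variable $V-v$ has the law of $V$, by memorylessness. So $W$ has conditional mean zero on this event. Consequently
$$
\mathbb E[Y\mid U]=\mathbb E[W\mid U]=t-k+U.\tag{7}
$$
Thus $\mathbb EY=\mathbb EW=t-k+b$. Since $Y^2\le W^2$, we also get $\operatorname{Var}Y\le\sigma^2$.

Suppose $t<k$. Then $Y=0$ unless $U\ge k-t$, which has probability $r=e^{-\lambda(k-t)}$. Given this event, $Y$ has the law it would have at count $k$. Hence $\mathbb EY=rb$ and $\operatorname{Var}Y\le r\sigma^2+r(1-r)b^2\le\sigma^2$. ∎

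**Proof of Corollary 1.** Let $\beta$ be the worst-case absolute bias of $g$. Comparing Laplace densities gives
$$t-\beta\le\mathbb Eg(t+\zeta)\le e^{t/b}\,\mathbb Eg(\zeta)\le e^{t/b}\beta .$$
At $t=b(1+w)$ we have $e^{t/b}=1/w$, and so $\beta\ge bw$.

Conversely, apply Theorem 2 with $\lambda=\mu=1/b$ and $k=b(1+w)$. The bias $\varphi_k(t)-t$ decreases from $be^{-1-w}=bw$ to $b-k=-bw$. ∎

The analysis of $\mathcal M_{\rm Bal}$ needs two exponential moment bounds.

**Lemma 3.** In Section 5.3, suppose $m\ge k$. Then $\mathbb Ee^{(S-N)/T}\le1$, and $\mathbb E[Y_ie^{(S-N)/T}]\le\mathbb EY_i$ for every $i$.

*Proof.* Note that $b/T\le1/4$ and $k\ge16b$. Also,
$$
\mathbb Ee^{(U+L)/T}=\frac{e^{L/T}}{1-b/T}\le\frac1{(1-L/T)(1-b/T)}\le\frac1{1-(b+L)/T}=2.
$$

Consider a cell with count $t=k+u$, where $u\ge0$. Since $Y\le u+U+L$, we have $\mathbb Ee^{Y/T}\le2e^{u/T}$. By (7),
$$
\mathbb E[Ye^{Y/T}]\le\mathbb E\big[(u+U)e^{(u+U+L)/T}\big]\le2e^{u/T}\Big(u+\frac b{1-b/T}\Big)\le\frac83e^{u/T}\,\mathbb EY .
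$$

For a count $t<k$, the law of $Y$ is a mixture of zero and the law at count $k$. So $\mathbb E[Ye^{Y/T}]\le\frac83\mathbb EY$. The inequality $e^z\le1+ze^z$ then gives $\mathbb Ee^{Y/T}\le e^{3\varphi_k(t)/T}$. Put $a_0=\varphi_k(0)$. By convexity, $\varphi_k(t)\le a_0+bt/k\le a_0+t/16$.

Since $8/3<e$ and $T\le k/4$, every count $t$ satisfies
$$
T\ln\mathbb Ee^{Y/T}\le t+3a_0-\tfrac12\min\{t,k\},\qquad
T\ln\frac{\mathbb E[Ye^{Y/T}]}{\mathbb EY}\le t+T-\min\{t,k\}.
$$
The cells are independent, and $\sum_l\min\{x_l,k\}\ge k$ because $m\ge k$. Therefore both $T\ln\mathbb Ee^{S/T}$ and $T\ln(\mathbb E[Y_ie^{S/T}]/\mathbb EY_i)$ are at most
$$m+3na_0+T-k/2 .$$
Finally, $b\epsilon\le2$ and the definition of $\omega$ give
$$
3na_0\le3e^{-3}\,b\,ne^{-\omega}\le\tfrac14b(\omega+\epsilon\tau)\le k/4+\tau .
$$
Together with $T\le k/4$, this bounds the preceding expression by $m+\tau=N$. ∎

**Proof of Theorem 3.** Privacy follows from Theorem 2 by post-processing. The case distinction uses only public parameters. Since $\kappa S\le N$, the vector $y$ is nonnegative and sums to $N$. Step 3 yields nonnegative integers with the same sum. It preserves means and changes each entry by less than 1.

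If $m<k$, then $y$ is deterministic. Otherwise write
$$
y_i=Y_i+(\kappa-1)Y_i+(N-\kappa S)/n,\tag{8}
$$
and bound the standard deviation of each term.

- For the first term it is at most $\sqrt{b^2+L^2}\le T/2$.
- The second term has absolute value at most $T$ when $S\le N$, and at most $S-N$ when $S>N$. By Lemma 3 and the inequality $z^2\le e^z$ for $z\ge0$, its second moment is at most $2T^2$.
- We have $N-\kappa S=(N-(1+T/N)S)_+$. This is a $\frac54$-Lipschitz function of $S$, because $T\le k/4\le N/4$. So the third term has standard deviation at most $5T/(8\sqrt n)$.

For $n\ge3$, the three bounds add to at most $2.5\,T\le10/(\eta\epsilon)$. Rounding adds at most 1. ∎

**Proof of Theorem 4.** *Part 1.* Let $\alpha=\alpha(\mathcal M)$ and define
$$g_j(x)=\mathbb E\mathcal M(x)_j+\frac{\delta B}{q-1}.$$
Integrating the privacy inequality for the events $\{y_j>s\}$ over $0<s<B$ gives $g_j(x')\le qg_j(x)$ for adjacent $x,x'$. For each $x$, the numbers $g_j(x)-x_j$ differ by at most $\alpha$ and sum to at most $\tau_\delta$.

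Fix $t\in\{1,\dots,m\}$ and put $Q=q^t$. Consider the histograms
$$x^0=me_1,\qquad x^j=(m-t)e_1+te_j\quad(2\le j\le n).$$
Any two of them are joined by $t$ moves. Let $h$ be the minimum of $g_j(x^l)$ over distinct $j,l\ge2$. Such pairs exist because $n\ge3$. Comparing cell $j$ of $x^j$ with an empty cell $l\ge2$ gives
$$
g_j(x^j)\ge t-\alpha+h\qquad\text{for every }j\ge2.\tag{9}
$$

For a pair $(j,l)$ attaining $h$, privacy gives $g_j(x^j)\le Qg_j(x^l)=Qh$. Combining this with (9) yields
$$h\ge h_0:=\frac{t-\alpha}{Q-1}.$$
Now, for every $j\ge2$, privacy and (9) give
$$Qg_j(x^0)\ge g_j(x^j)\ge t-\alpha+h_0=Qh_0 .$$
Hence $g_j(x^0)\ge h_0$ for all $j\ge2$. Fairness at $x^0$ then gives $g_1(x^0)-m\ge h_0-\alpha$. Summing over the cells yields $\tau_\delta\ge nh_0-\alpha$, which rearranges to
$$
\alpha\ge\frac{nt-\tau_\delta(Q-1)}{Q+n-1}.
$$
The term $t=0$ of (1) is zero, so $\alpha\ge A$.

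*Part 2.* Use $\mathcal M_{\rm Opt}$, with Theorem 1 and Lemma 2(3). If $B=\infty$, then $\delta=0$, and any sufficiently large finite bound can be used in the construction.

*Part 3.* A mechanism with total $m+\tau$ is $(m+\tau)$-bounded and has overcount $\tau$. So part 1 gives the lower bound. By (2), the biases of $\mathcal M_{\rm Fix}$ are
$$
\frac\tau n+\frac1{n-1}\sum_l\psi(x_l)-\frac n{n-1}\psi(x_i).
$$
Only the last term depends on $i$, and $0\le\psi(x_i)\le A$. Theorem 1 completes the proof. ∎

**Proof of Theorem 5.** *Part 1.* Define $q,a,p,\varphi$ as in Section 5, with $\lambda$ in place of $\epsilon$ and with $\delta=0$. In the discrete version, $b=1/(q-1)$. Hence
$$
\varphi_k(0)=\frac{q^{-k}}{q-1},\qquad\varphi_k(t+1)-\varphi_k(t)=\min\{1,q^{t-k}\}.
$$

If $p\ge1$, then $A(\lambda,\tau)=\psi(m)=0$. Take $k=0$. Every bias then equals $b\le a=\tau/n$.

If $p<1$, write $p=\rho q^{-k}+(1-\rho)q^{-k-1}$ with an integer $k\ge0$ and $\rho\in[0,1]$. Use threshold $k$ with probability $\rho$, and threshold $k+1$ otherwise. This choice is independent of the data, so privacy is preserved. The mean at count 0 is $p/(q-1)=a$. The increments of the mean are $pq^t$ for $t\le k$, and 1 for $t>k$. So the mean function is $\varphi$, and Lemma 2(3) applies. Since $|\varphi_k-\varphi_{k+1}|\le1$ on the integers, the random threshold adds at most $1/4$ to the variance bound.

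*Part 2.* If $m<k$, the biases are $N/n-x_i$ and differ by at most $m$. Suppose $m\ge k$, and put $c_i=\mathbb E[(\kappa-1)Y_i]$. By (8), the bias of cell $i$ equals
$$d_i=\varphi_k(x_i)-x_i+c_i$$
plus a term common to all cells. We show that $d_i\in[b-k,\,b]$.

The inequalities $N/S-1\ge(N-S)/N$ and $\min\{1,z\}\ge1-e^{-z}$ give
$$
\kappa-1\ge\frac{\min\{T,N-S\}}N\ge\frac TN\big(1-e^{(S-N)/T}\big).
$$
Multiplying by $Y_i$ and applying Lemma 3 shows that $c_i\ge0$. Since $\varphi_k(t)-t\ge b-k$ for all $t$, we obtain $d_i\ge b-k$.

In the other direction, $\kappa\le1+T/N$ gives $d_i\le F(x_i)$, where $F(t)=(1+T/N)\varphi_k(t)-t$. The function $F$ is convex on $[0,m]$, and
$$F(0)\le\tfrac54be^{-3}\le b,\qquad F(m)\le b-k+T\le b.$$
Hence $d_i\le b$, and the disparity is at most $k$.

Finally, $k=b\max\{8/\eta,\ \omega+3\}$ and $b\le(1+2\eta)/\epsilon$. For the stated $\eta$, this gives $k\le(\omega+19)/\epsilon$ if $\omega\ge13$, and $k=32/\epsilon$ otherwise. Thus $\min\{m,k\}\le\min\{m,\omega/\epsilon\}+32/\epsilon$. Lemma 1 and Theorem 3 finish the proof. ∎

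**Proof of Proposition 1.** Let $q=e^\epsilon$ and $a=1/(q-1)$. On each histogram $x$, all cells have a common bias $c(x)\le a$. Write $P_x$ for the output law, and put $x^s=se_1+(m-s)e_2$.

For $1\le s\le m$, let $z=x^s-e_1+e_3$ and $z'=x^s-e_1+e_4$. These are adjacent, so $1+c(z)\le qc(z')$ and $1+c(z')\le qc(z)$. Adding the two inequalities gives $c(z)+c(z')\ge2a$. Hence $c(z)=a$.

Both $x=x^s$ and $x=x^{s-1}$ are adjacent to $z$. For either of them, $y_3\,dP_z\le q\,y_3\,dP_x$ as measures. The left measure has mass $1+a=qa$, and the right one has mass $qc(x)\le qa$. So the measures are equal and $c(x)=a$. It follows that all the laws $P_{x^s}$ agree on the event $E=\{y_3>0\}$. Let $\pi$ be their common probability of $E$.

Let $R$ be the largest mean squared error. The Cauchy–Schwarz inequality in cell 3 gives $a^2\le\pi R$. Cell 1 at $x^0$ and at $x^m$ gives
$$
2R\ge\int_E\big(y_1^2+(y_1-m)^2\big)\,dP_{x^0}\ge\pi m^2/2 .
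$$
Therefore $R^2\ge a^2m^2/4$. ∎

**Proof of Theorem 6.** *Part 1.* For $k=0$, Theorem 2 shows that every bias equals $b$. The condition on $n$ says that $\lambda=\ln(1+n\epsilon/(n-1))$ is less than $\epsilon$. With this $\lambda$, the discrete version has overcount $nb=(n-1)/\epsilon$. The biases of $\mathcal M_{\rm Lap}$ at $me_1$ sum to more than this. The same histogram attains the stated value of $\alpha(\mathcal M_{\rm Lap})$.

For $\mathcal M_{\rm CS}$, take a histogram with one count equal to 0 and another equal to $K$. The first bias is at least $K/4$, and the second equals $-K/4$.

For $\mathcal M_{\rm SW}$ at $me_1$, cell 1 has bias $-m(n_Q-1)/(e^\epsilon+n_Q-1)$. Any other cell of its class has bias $m/(e^\epsilon+n_Q-1)$.

*Part 2.* The claims about $\mathcal M_{\rm Bal}$ follow from Theorems 4 and 5 and Lemma 1.

For $\mathcal M_{\rm Proj}$, take $x=me_1$. The projection has the form $y_i=(x_i+\zeta_i-\theta)_+$ for a random $\theta$. Put $d=m-y_1=\sum_{j\ge2}y_j\ge0$. The disparity is at least $\mathbb Ed$.

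Let $\ell=2(\ln n)/\epsilon$ and fix $c\in(0,1/3)$. Each $\zeta_j$ exceeds $(1-c)\ell$ with probability $n^{c-1}/2$. So, with probability tending to 1, we have $\zeta_1\le c\ell$ and at least $1/c$ indices $j\ge2$ satisfy $\zeta_j>(1-c)\ell$.

On this event, $d\ge(1-3c)\ell$. Indeed, if $y_1=0$, then $d=m\ge\ell$. If $y_1>0$, then $\theta=d+\zeta_1$. In that case $d<(1-3c)\ell$ would imply $\theta<(1-2c)\ell$, and hence $d\ge(1/c)\,c\ell=\ell$, a contradiction. Since $c$ is arbitrary, $\mathbb Ed\ge(1-o(1))\ell$. ∎
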